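# What the highest density region selects in Bayesian grouped regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalized credible region selects the groups of predictors that appear in the sparsest point of a posterior credible set. Yu and Dang (2026) formulate this rule with the highest density region (HDR), noting that ellipsoids may be too large, and then approximate it variationally. We determine what the exact rule selects. Our main result is a finite-sample inequality for known error variance. For every design, every data set and every mixture of centred normal priors, the HDR contains the origin whenever the classical $\chi^2$ test accepts it. No global-local prior therefore makes the rule more powerful than a flat prior. If the posterior improves on the least squares rate, a group needs squared standardized signal at least $(1-o(1))p$, where $p$ is the number of predictors, and this constant is sharp. With $G$ orthogonal groups of size $d$, the best threshold over radially decreasing product priors is $(d+2)\log G$. A prior with a flat-topped spike attains it. In contrast, a credible ellipsoid for the grouped horseshoe succeeds at $4\log G$, although the HDR of the same posterior never selects anything.

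## 1 Introduction

Suppose that a response vector $y\in\mathbb R^n$ follows the grouped linear model

$$
y=\sum_{g=1}^G X_g\beta_g+\xi=X\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_n),\tag{1}
$$

where $\beta_g\in\mathbb R^{p_g}$ and $p=\sum_g p_g$. A block $X_g$ may hold the indicators of a factor or the spline basis of a covariate. The aim is to identify the blocks with nonzero coefficients.

Most continuous shrinkage priors for this problem are mixtures of centred normal distributions. Examples include the horseshoe and its grouped version (Carvalho et al., 2010; Xu et al., 2016) and continuous spike-and-slab priors (George and McCulloch, 1993; Bai et al., 2022). Suitably tuned, such priors estimate sparse vectors at nearly optimal rates and support accurate coordinatewise selection rules (van der Pas et al., 2014; Song and Liang, 2017; Banerjee et al., 2026). Their posteriors give no mass to exact zeros, so selection needs a separate step.

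Bondell and Reich (2012) proposed reporting the sparsest point of a joint credible region. Their conjugate prior gives elliptical regions. Zhang and Bondell (2018) allowed global-local priors and built ellipsoids from the posterior mean and covariance. Yu and Dang (2026) extended the method to groups and defined their target estimator through the HDR, which has the smallest volume at each credibility level. They caution that the excess volume of an ellipsoid may harm selection. Their algorithm and theory then use a Gaussian variational approximation, which leaves the exact HDR rule unexamined.

In this paper we ask whether the small volume of an HDR helps it select, and which prior helps most. We make three contributions.

(i) We prove an exact inequality for all normal mixture priors. It implies that none of them can exclude the origin when the $\chi^2$ test does not, even if the prior is chosen after seeing the data.

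(ii) We show that accurate estimation under such a prior raises the required squared signal from order $\sqrt p$ to $p$.

(iii) For orthogonal designs we find the optimal threshold over radially decreasing product priors. For groups of size at least three, a horseshoe ellipsoid improves on it.

Section 2 defines the priors and the selection rule. Section 3 states the results and outlines their proofs, and Section 4 concludes. Complete proofs are in supplementary sections A to E.

## 2 Problem setup

We omit the intercept and, unless stated otherwise, impose no condition on $X$. The true parameters are $\beta^0$ and $\sigma_0^2$. The true set is $\mathcal A^0=\{g:\beta_g^0\ne0\}$, and $s=|\mathcal A^0|$. For $S\subseteq[G]=\{1,\dots,G\}$, write $X_S$ and $\beta_S$ for the corresponding blocks, and put $p_S=\sum_{g\in S}p_g$. Let $P_S$ be the projection onto the column space of $X_S$, and let $P=P_{[G]}$.

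### 2.1 Normal mixture priors

A *normal mixture prior* has the form

$$
\beta\mid\Gamma,\sigma^2\sim N(0,\sigma^2\Gamma),\qquad \Gamma\sim\nu,\tag{2}
$$

where $\nu$ is any probability distribution on positive definite matrices. We call the prior *grouped* if $\Gamma$ is almost surely block diagonal, with one block for each group. The blocks may be dependent, so hyperpriors on a global scale are included. The grouped horseshoe has blocks proportional to $\ell_g^2I_{p_g}$, with independent standard half-Cauchy variables $\ell_g$.

### 2.2 Group penalized highest density regions

Let $\Pi(\cdot\mid y)$ be the posterior and $f$ the marginal posterior density of $\beta$. Under (2) we use the version of $f$ given by the mixture integral, which may be infinite. The HDR with credibility $1-\alpha$ is

$$
\mathcal S_\alpha=\{\beta:f(\beta)\ge c_\alpha\},\qquad c_\alpha=\max\{c:\Pi(f(\beta)\ge c\mid y)\ge1-\alpha\}.
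$$

The rule formulated by Yu and Dang (2026) is

$$
\widetilde\beta\in\operatorname*{argmin}_{\beta\in\mathcal S_\alpha}\ \sum_{g=1}^G\sqrt{p_g}\,1\{\beta_g\ne0\},\qquad \widehat{\mathcal A}_\alpha=\{g:\widetilde\beta_g\neq0\}.\tag{3}
$$

Our statements hold for every choice of minimizer.

A point $\beta'$ belongs to $\mathcal S_\alpha$ if $\Pi(f(\beta)\le f(\beta')\mid y)>\alpha$. It does not belong if this probability is less than $\alpha$. More generally, define

$$
e_S=\Pi\{f(\beta)\le f(\beta_S,0)\mid y\}.
$$

Since $\Pi(f<c_\alpha\mid y)\le\alpha$,

$$
e_S>\alpha\quad\Longrightarrow\quad \mathcal S_\alpha\text{ contains a vector supported in }S.\tag{4}
$$

In particular, $e_\emptyset>\alpha$ forces $\widetilde\beta=0$. This conclusion also holds when the objective in (3) is replaced by a positively weighted sum of group norms, as in the convex relaxation of Yu and Dang.

**Remark on the horseshoe.** The horseshoe density is unbounded at zero (Carvalho et al., 2010). The same holds for groups, because $E\ell_g^{-p_g}=\infty$. Thus $f(0)=\infty$, and (3) returns the empty model for every data set and every level.

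This raises three questions. Does removing the pole repair the rule? Can any prior make it work at logarithmic signal strength? And is an ellipsoid really worse?

## 3 Theoretical results

Write $\Psi_p(t)=\mathbb P(\chi_p^2\ge t)$. Let $\chi^2_{p,1-\alpha}$ and $z_{1-\alpha}$ be the $\chi_p^2$ and standard normal quantiles, and let $\Phi$ be the standard normal distribution function. When a statement involves a posterior draw, $o_p$ and $O_p$ refer to the joint law in which the data come from the true model and the parameter comes from the posterior.

The quantity $e_\emptyset$ is the evidence value of Pereira and Stern (1999). Its agreement with classical significance levels under flat priors is classical (Box and Tiao, 1965), and Diniz et al. (2012) relate the two asymptotically in fixed dimension. The closest analogue of Theorem 1 that we know is due to Casella and Berger (1987). They identify a one-sided p-value with an infimum of posterior probabilities over a class of priors. For log-concave posteriors, Pereyra (2017) used the information concentration of Bobkov and Madiman (2011) to bound the HDR from outside. Our posteriors may be multimodal, and we need to show that points lie inside. The selection theorems of Zhang and Bondell (2018) and Yu and Dang (2026) concern ellipsoids and coefficients of larger order than $\sqrt{p/n}$.

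Some of our results use one of the following assumptions.

- **(A1)** *Posterior contraction.* We have $p\to\infty$. A posterior draw satisfies $\|X\|_{\rm op}^2\|\beta-\beta^0\|^2=o_p(p\sigma_0^2)$ and $\sigma/\sigma_0=1+o_p(1)$.
- **(A2)** *Orthogonal groups.* We have $X^\top X=nI_p$, the variance $\sigma^2$ is known, all groups have a fixed size $d$, and $G\to\infty$.

For a well-conditioned design, (A1) asks for a consistent variance and any improvement on the least squares rate $p/n$. Under (A2) we work with $\theta=\sqrt n\beta/\sigma$ and observe $Y_g=\theta_g^0+z_g$, where the $z_g$ are independent $N(0,I_d)$. This rescaling does not change the selected groups. We write $L=\log G$.

### 3.1 Normal mixture priors

The first theorem needs neither assumption. Put

$$
\Delta_\Gamma=y^\top X(X^\top X+\Gamma^{-1})^{-1}X^\top y.
$$

**Theorem 1.** *Consider any $X$, any $y$ and any prior of the form (2).*

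*(a) If $\sigma^2$ is known, then*

$$
e_\emptyset\ \ge\ E\{\Psi_p(\Delta_\Gamma/\sigma^2)\mid y\}\ \ge\ \Psi_p(\|Py\|^2/\sigma^2).
$$

*(b) Suppose that $\sigma^2\sim\mathrm{InvGa}(r_1,r_2)$ independently of $\Gamma$. If $R^2=\|Py\|^2/(2r_2+\|y\|^2)\le1/2$, then*

$$
e_\emptyset\ \ge\ \mathbb P\{\mathrm{Beta}(p/2,\ r_1+n/2)\ge R^2\}.
$$

*In both cases the final bound equals the infimum of $e_\emptyset$ over $\nu$.*

*Proof outline.* Follow the conditional posterior densities along a ray from the origin. Their logarithms all start with the same slope. By symmetry, they also share a common slope at the different points where they return to their initial heights. This gives a Jensen-type inequality for the mass above the height at the origin, although that functional is not convex. Section A has the details. ∎

When $X$ has full column rank, part (a) says that the smallest evidence value over all normal mixture priors is exactly the classical p-value. Part (b) covers the variance prior of Yu and Dang (2026).

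**Corollary 1.** *Let $\sigma^2$ be known, and use any prior (2), possibly chosen from the data.*

*(a) If $\|Py\|^2/\sigma^2<\chi^2_{p,1-\alpha}$, then $\widehat{\mathcal A}_\alpha=\emptyset$. Hence, if $p\to\infty$ and $\|X\beta^0\|^2\le h\sigma^2\sqrt{2p}$ for a fixed $h$,*

$$
\limsup\mathbb P(\widehat{\mathcal A}_\alpha\ne\emptyset)\le\Phi(h-z_{1-\alpha}).
$$

*(b) Suppose that the prior is grouped and $X_g^\top X_l=0$ for $g\ne l$. If $S\neq[G]$ and $\|P_{S^c}y\|^2/\sigma^2<\chi^2_{p-p_S,1-\alpha}$, then*

$$
\sum_{g\in\widehat{\mathcal A}_\alpha}\sqrt{p_g}\le\sum_{g\in S}\sqrt{p_g}.
$$

The corollary is proved in section A. By part (a), even a single active group needs squared standardized signal of larger order than $\sqrt p$. By part (b), with orthogonal groups the selected model is never larger than one that passes the classical goodness-of-fit test. When $\sigma^2$ is known, the corollary also covers the converged variational region of Yu and Dang. Their Gaussian factor is the exact posterior for a data-dependent $\Gamma$.

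The bound in Theorem 1 is approached by priors that do not shrink. Priors that shrink effectively need much stronger signals.

**Theorem 2.** *Use a grouped prior (2), with $\sigma^2$ known or with any joint prior on $(\Gamma,\sigma^2)$, and assume (A1). Suppose that $p_S=o(p)$ and, for a fixed $\epsilon\in(0,1)$,*

$$
\|X_{S^c}\beta^0_{S^c}\|^2\le(1-\epsilon)p\sigma_0^2 .
$$

*Then $e_S\to1$ in probability. In particular, suppose that $p_{\mathcal A^0}=o(p)$ and some active group has $\|X_g\beta_g^0\|^2\le(1-\epsilon)p\sigma_0^2$. Then $\mathbb P(\widehat{\mathcal A}_\alpha=\mathcal A^0)\to0$ for every fixed $\alpha\in(0,1)$.*

*Proof outline.* Given the variances, setting the coordinates outside $S$ of a posterior draw to zero raises its log density by at least a constant multiple of $p$. Integrating out the variances can reduce this gain by only $O_p(1)$. See section B. ∎

The scale $\sqrt{p/n}$ that appears in the earlier sufficient conditions is therefore necessary for the exact rule, in well-conditioned designs, whenever the posterior satisfies (A1).

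### 3.2 Beyond normal mixtures

Call a prior *radially decreasing* if the $\theta_g$ are independent with a common density $\pi$ that is a nonincreasing function of $\|\theta_g\|$. The density may depend on $G$ in any way.

**Theorem 3.** *Assume (A2) and use any sequence of radially decreasing priors. Suppose that $s$ is bounded and $\max_g\|\theta_g^0\|^2\le(d+2-\epsilon)L$ for a fixed $\epsilon\in(0,1)$. Regarding $e_\emptyset$ as a function of $Y$, we have*

$$
e_\emptyset(\theta^0+z)\ge e_\emptyset(z)-o_p(1).
$$

*Consequently, for any fixed $0<\alpha'<\alpha<1$,*

$$
\mathbb P_{\theta^0}(\widehat{\mathcal A}_{\alpha'}\ne\emptyset)\le\mathbb P_0(\widehat{\mathcal A}_\alpha\ne\emptyset)+o(1).
$$

*Proof outline.* A signal can lower $e_\emptyset$ appreciably only if the log density contributed by the null groups is concentrated. An anti-concentration inequality then forces the prior density to fall from its peak by a factor $G^{1+d/2-o(1)}$ within unit distance. The likelihood of the signal cannot make up this fall. See section C. ∎

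For comparison, direct thresholding of $\|Y_g\|^2$ succeeds above $2\log G$ for bounded $s$, whatever the value of $d$.

The next theorem shows that the constants in Theorems 2 and 3 are both attained. Let $k$ be a fixed radially nonincreasing density on $\mathbb R^d$ with $k(u)\le Ce^{-c\|u\|}$ for some $c,C>0$. Give the groups independent priors

$$
\pi(\theta_g)=(1-\omega)a^{-d}k(\theta_g/a)+\omega C_de^{-\|\theta_g\|},\qquad a=\frac1{L\sqrt G},\quad\omega=\frac1{LG},\tag{5}
$$

where $C_d$ normalizes the slab. Define

$$
H_k=\int k(u)\log\frac{k(0)}{k(u)}\,du,\qquad T=2H_kG+ds+(d+2)L.
$$

**Theorem 4.** *Assume (A2), use the prior (5), and let $s=o(G)$. Fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$.*

*(a) If $\|\theta_g^0\|^2\ge(1+\epsilon)T$ for every $g\in\mathcal A^0$, then $\mathbb P(\widehat{\mathcal A}_\alpha=\mathcal A^0)\to1$. This includes $s=0$.*

*(b) If that bound holds for all active groups but one, and the remaining group has $\|\theta_g^0\|^2\le(1-\epsilon)T$, then $\mathbb P(\widehat{\mathcal A}_\alpha=\mathcal A^0)\to0$.*

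*Proof outline.* On the log density scale, the boundary of the HDR lies about $H_kG+ds/2$ below the best point of the true model. Deleting group $g$ costs about $\{\|Y_g\|^2-(d+2)L\}/2$. Section D makes this comparison precise. ∎

A normal spike has $H_k=d/2$, so $T\sim p$. The resulting prior is a grouped normal mixture, and section D shows that it satisfies (A1) in case (a). Theorem 2 is therefore sharp. A group Laplace spike has $H_k=d$, so $T\sim2p$. A spike that is uniform on a ball has $H_k=0$, and it attains the bound of Theorem 3 whenever $s=o(\log G)$. The shape of a spike of vanishing width thus moves the threshold between orders $G$ and $\log G$.

### 3.3 Comparison with ellipsoids

Let $\mu$ and $V$ be the exact posterior mean and covariance of $\theta$, and put $D(\theta)=(\theta-\mu)^\top V^{-1}(\theta-\mu)$. The *moment ellipsoid* is $\{D\le q\}$, where $q$ is the posterior $(1-\alpha)$-quantile of $D(\theta)$.

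**Theorem 5.** *Assume (A2), let $s=o(G)$, and fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. Use the grouped horseshoe $\theta_g\mid\ell_g\sim N(0,\tau^2\ell_g^2I_d)$ with $\tau=1/(LG^2)$. Suppose that*

$$
\|\theta_g^0\|^2\ge(1+\epsilon)\max(4L,ds)\quad\text{for every }g\in\mathcal A^0.
$$

*Then, with probability tending to one, every sparsest point of the moment ellipsoid has support $\mathcal A^0$.*

*Proof outline.* The posterior variance of a null group comes from rare large draws. On typical draws, all null groups together contribute only $o_p(1)$ to $D$. See section E. ∎

Table 1 collects the results.

| Region | Prior | Required $n\lVert\beta_g^0\rVert^2/\sigma^2$ |
|---|---|---|
| HDR | Grouped horseshoe | No signal suffices |
| HDR | Prior (5) with group Laplace spike | $2p$ |
| HDR | Best grouped normal mixture satisfying (A1) | $p$ |
| HDR | Any normal mixture | $\gg\sqrt p$ is necessary |
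| HDR | Best radially decreasing prior, in the sense of Theorem 3 | $(d+2)\log G$ |
| Moment ellipsoid | Grouped horseshoe of Theorem 5 | $4\log G$ suffices |

*Table 1: First-order selection thresholds under (A2) with bounded $s$.*

## 4 Conclusion

Minimal volume does not make a credible region good at selection. For the same horseshoe posterior and the same credibility, the HDR selects nothing while the moment ellipsoid recovers signals of logarithmic strength. Removing the pole does not solve the problem, since no normal mixture prior lets the HDR outperform the $\chi^2$ test. A flat-topped spike does solve it, with a constant that grows with the group size.

The results have the following limits. The asymptotic lower bounds concern credibility bounded away from zero. They do not cover a cross-validated penalty whose implied credibility vanishes. Theorems 3 to 5 assume orthogonal groups and known variance. Theorem 3 concerns product priors and compares two levels, so it does not exclude a prior tuned to one exact value of $\alpha$. We have not determined whether Theorem 1(b) holds for $R^2>1/2$.

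# Supplementary material

Positive constants $c$ and $C$ may change between occurrences. "With high probability" means with probability tending to one.

## A Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $b\in\mathbb R^p$ be fixed. Let $M$ be a random positive definite matrix with $b^\top M^{-1}b\le\Delta$ almost surely, where $\Delta$ is a finite constant. Put*

$$
F_M(\beta)=\varphi(\beta^\top M\beta-2b^\top\beta),\qquad F=EF_M.
$$

*Assume that either (i) $\varphi(v)=e^{-v/2}$, or (ii) $\varphi(v)=(1+v)^{-\gamma}$ with $\gamma>0$ and $\Delta\le1/2$. Then*

$$
\int_{\{F>1\}}F\,d\beta\le E\int_{\{F_M>1\}}F_M\,d\beta .
$$

*Proof.* The argument of $\varphi$ is at least $-\Delta$. The functions $F_M$ are therefore uniformly bounded, and $F$ is continuous.

By polar coordinates, it suffices to prove the inequality on each ray $\{xu:x>0\}$ with the measure $x^{p-1}dx$. If $b^\top u\le0$, then $F_M\le1$ on the ray and both sides vanish. Otherwise rescale $u$ so that $2b^\top u=1$, which multiplies both sides by the same constant. On this ray,

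$$
F_M(x)=\varphi(x^2/x_M-x),\qquad x_M=1/(u^\top Mu).
$$

Thus $F_M(x)>1$ exactly when $0<x<x_M$, and $F_M(x_M)=1$. Cauchy–Schwarz gives $1/4=(b^\top u)^2\le\Delta\,u^\top Mu$, so $x_M\le4\Delta$.

Set $\kappa=1/2$ in case (i) and $\kappa=\gamma$ in case (ii). Differentiation gives

$$
-\frac{F_M'(x)}{F_M(x)}-\kappa=
\begin{cases}
\dfrac{x-x_M}{x_M}&\text{in case (i)},\\[2ex]
\dfrac{\gamma(x-x_M)(2-x)}{x_M(1-x+x^2/x_M)}&\text{in case (ii)}.
\end{cases}
$$

On $(0,4\Delta]$, each expression is nonnegative for $x\ge x_M$ and nonpositive for $x\le x_M$. Hence, for every $x_0\in(0,4\Delta]$,

$$
\int_{x_M}^{x_0}F_M(x)x^{p-1}dx\ \le\ x_0^{p-1}\int_{x_M}^{x_0}F_M(x)\,dx\ \le\ \frac{x_0^{p-1}}{\kappa}\{1-F_M(x_0)\}.\tag{A.1}
$$

The integrals are oriented. When $x_0<x_M$, the pointwise comparisons and the orientation both reverse, so (A.1) still holds.

If $F\le1$ on the whole ray, there is nothing to prove. Otherwise take $x_0=\sup\{x:F(x)>1\}$. Then $x_0\le4\Delta$, and $F(x_0)=1$ by continuity. The right side of (A.1) therefore has expectation zero, and

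$$
\int_{\{F>1\}}F(x)x^{p-1}dx\le E\int_0^{x_0}F_M(x)x^{p-1}dx\le E\int_0^{x_M}F_M(x)x^{p-1}dx.\qquad∎
$$

### A.1 Proof of Theorem 1

We have

$$
\Delta_\Gamma=\max_\beta\{2y^\top X\beta-\|X\beta\|^2-\beta^\top\Gamma^{-1}\beta\}\le\|Py\|^2,
$$

and $\Delta_{tI}\to\|Py\|^2$ as $t\to\infty$.

If $\int|\Gamma|^{-1/2}d\nu=\infty$, then $f(0)=\infty$ and $e_\emptyset=1$. Otherwise let $\nu_0$ be the probability measure proportional to $|\Gamma|^{-1/2}\nu$. Put $v_0=\sigma^2$ in part (a) and $v_0=2r_2+\|y\|^2$ in part (b), and set

$$
b=X^\top y/v_0,\qquad M=(X^\top X+\Gamma^{-1})/v_0.
$$

Then $f(\beta)/f(0)=E_{\nu_0}F_M(\beta)$. Part (a) is case (i) of Lemma 1. After integrating out $\sigma^2$, part (b) is case (ii) with $\gamma=r_1+(n+p)/2$ and $\Delta=R^2$.

The posterior law of $\Gamma$ is proportional to $(\int F_M)\,\nu_0$. Given $\Gamma$, the posterior density of $\beta$ is proportional to $F_M$. Dividing the inequality of Lemma 1 by $\int F$ yields

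$$
1-e_\emptyset\le E\big[\Pi\{F_M(\beta)>1\mid\Gamma,y\}\mid y\big].\tag{A.2}
$$

Let $\delta=b^\top M^{-1}b=\Delta_\Gamma/v_0$ and $Q=(\beta-M^{-1}b)^\top M(\beta-M^{-1}b)$. The event $\{F_M>1\}$ is $\{Q<\delta\}$.

In part (a), $Q$ is conditionally $\chi^2_p$. In part (b), its conditional density is proportional to $Q^{p/2-1}(1-\delta+Q)^{-\gamma}$. Hence $Q/(1-\delta+Q)$ is $\mathrm{Beta}(p/2,r_1+n/2)$, and this variable is below $\delta$ exactly when $Q<\delta$. Substituting in (A.2) proves the bounds.

Equality holds in (A.2) when $\nu$ is a point mass. Taking $\Gamma=tI$ with $t\to\infty$ gives the infima. ∎

### A.2 Proof of Corollary 1

Theorem 1 holds for every pair $(y,\nu)$, so $\nu$ may depend on $y$. The first claim in (a) follows from (4). For the second, $\|Py\|^2/\sigma^2$ is stochastically dominated by a $\chi_p^2$ variable with noncentrality $h\sqrt{2p}$. After subtracting $p$ and dividing by $\sqrt{2p}$, that variable converges in law to $N(h,1)$, while the critical value converges to $z_{1-\alpha}$.

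For (b), condition on $\beta_S$. Because $\Gamma$ is block diagonal, the conditional prior of $\beta_{S^c}$ is again a normal mixture. By orthogonality, $f(\beta_S,\cdot)$ is proportional to the posterior density under this prior in the regression of $y$ on $X_{S^c}$. Apply Theorem 1(a) and average over $\beta_S$ to obtain

$$
e_S\ge\Psi_{p-p_S}(\|P_{S^c}y\|^2/\sigma^2)>\alpha.
$$

The claim follows from (4). ∎

## B Proof of Theorem 2

Let $N=S^c$ and $w=(\Gamma,\sigma^2)$. Draw $(\beta,w)$ from the posterior and put $\beta'=(\beta_S,0)$. It suffices to show that $f(\beta)\le f(\beta')$ with high probability under the joint law. This is automatic when $f(\beta')=\infty$.

Otherwise, let $f(\beta,w)$ be the joint posterior density with respect to Lebesgue measure times the prior law of $w$. The candidate's formula (Besag, 1989) gives

$$
\frac{f(\beta)}{f(\beta')}=\frac{f(\beta,w)}{f(\beta',w)}\cdot\frac{f(w\mid\beta')}{f(w\mid\beta)}.\tag{B.1}
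$$

The second factor has conditional mean one given $(y,\beta)$. By Markov's inequality, its logarithm is at most $\epsilon p/8$ with high probability.

Given $(y,w,\beta_S)$, we have $\beta_N\sim N(M^{-1}b,M^{-1})$, where

$$
b=X_N^\top(y-X_S\beta_S)/\sigma^2,\qquad M=(X_N^\top X_N+\Gamma_N^{-1})/\sigma^2.
$$

The first factor in (B.1) equals $\exp\{(\Delta-Q)/2\}$. Here $\Delta=b^\top M^{-1}b$, and $Q=(\beta_N-M^{-1}b)^\top M(\beta_N-M^{-1}b)$ is $\chi^2_{p-p_S}$. In particular, $Q=p+o_p(p)$.

To bound $\Delta$, write $v=X_N\beta_N^0$ and $\delta=\beta-\beta^0$. Then

$$
\sigma^2b^\top\beta_N=(v+X_N\delta_N)^\top(v+P\xi-X_S\delta_S).
$$

By (A1), $\|X_N\delta_N\|$ and $\|X_S\delta_S\|$ are $o_p(\sigma_0\sqrt p)$. Also $\|P\xi\|=O_p(\sigma_0\sqrt p)$ and $v^\top\xi=O_p(\sigma_0^2\sqrt p)$. Therefore $b^\top\beta_N\le(1-\epsilon)p+o_p(p)$.

Since $\Delta$ is a conditional median of $b^\top\beta_N$, we have $\mathbb P(\Delta>t)\le2\mathbb P(b^\top\beta_N>t)$ for every $t$. Thus $\Delta\le(1-\epsilon/2)p$ with high probability. The logarithm of (B.1) is then at most $-\epsilon p/8+o_p(p)$, which proves $e_S\to1$.

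For the final assertion, take $S=\mathcal A^0\setminus\{g\}$. By (4), with high probability the HDR contains a point whose objective in (3) is smaller than that of any point with support $\mathcal A^0$. ∎

## C Proof of Theorem 3

If $\pi(0)=\infty$, then $e_\emptyset=1$. We therefore assume $\pi(0)<\infty$ and write $\pi(u)/\pi(0)=h(\|u\|)$. For $u,v\in\mathbb R^d$ define

$$
\Lambda(u,v)=u^\top v-\tfrac12\|u\|^2+\log h(\|u\|),
$$

so that $\log\{f(\theta)/f(0)\}=\sum_g\Lambda(\theta_g,Y_g)$. Put

$$
B^2=(d+2-\epsilon/2)L,\qquad\lambda=\sup_{r\ge0}\{rB-r^2/2+\log h(r)\}\in[0,B^2/2].
$$

Then $\Lambda(u,v)\le\lambda$ whenever $\|v\|\le B$.

Let $\mathcal E$ be the event that all $\|z_g\|$ and all $\|\theta_g^0+z_g\|$ are at most $B$. It has probability tending to one, because $s$ is bounded and $B^2\ge5L/2$. If $\lambda=0$, then $e_\emptyset(\theta^0+z)=1$ on $\mathcal E$. We may thus assume $\lambda>0$.

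Let $\rho$ be the probability measure with density $Z^{-1}e^{-\|u\|^2/2}h(\|u\|)$, where $Z$ is the normalizing constant. Define

$$
I=\int\min(\|u\|^2/\lambda^2,1)\,\rho(du).
$$

**Lemma 2.** *We have $GI\to\infty$.*

*Proof.* Suppose that $GI\le C$ along a subsequence. Put $a=\lambda/\sqrt G$ and $r_*=\min(\lambda,1)$. Since $\lambda\le B^2/2$, we have $a/r_*\le CL/\sqrt G$ and $aB\to0$.

Markov's inequality gives $\rho(\|u\|\le C_1a)\ge1/2$ for a sufficiently large constant $C_1$. As $h\le1$, it follows that $Z\le Ca^d$. For $r\le r_*$, restrict the integral defining $I$ to $\|u\|\le r$. Monotonicity of $h$ gives $I\ge c\,h(r)r^{d+2}/(\lambda^2Z)$. Hence

$$
h(r)\le C(a/r)^{d+2},\qquad0<r\le r_*.\tag{C.1}
$$

We now bound $rB-r^2/2+\log h(r)$ on three ranges, for a large constant $C_2$ and large $G$.

1. For $r\ge r_*$, (C.1) bounds it by $B^2/2+\log h(r_*)\le-\epsilon L/4+O(\log L)<0$.
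2. For $C_2a\le r\le r_*$, it is at most $rB+\log C-(d+2)\log(r/a)$, a convex function of $r$. This function is negative at $C_2a$ by the choice of $C_2$. At $r_*$ it is at most $B-(d+2)L/2+O(\log L)<0$. It is therefore negative throughout the range.
3. For $r\le C_2a$, it is at most $C_2aB=C_2\lambda B/\sqrt G\le\lambda/2$.

Together these give $\lambda\le\lambda/2$, a contradiction. ∎

Independently for each $g$, draw $u_g$ from the one-group posterior given the observation $z_g$, and put $\Lambda_g=\Lambda(u_g,z_g)$. Under the joint law the $\Lambda_g$ are independent and identically distributed. Set

$$
U=\sum_{g\notin\mathcal A^0}\Lambda_g,\qquad W=\sum_{g\in\mathcal A^0}\Lambda_g .
$$

**Lemma 3.** *We have $\sup_x\mathbb P(x\le U\le x+\lambda)\to0$.*

*Proof.* We use the inequality of Esseen (1968). For a sum $U$ of $m$ independent copies of $\Lambda_1$ and any $\lambda>0$, it states that

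$$
\sup_x\mathbb P(x\le U\le x+\lambda)\le C\big[mE\min\{(\Lambda_1-\Lambda_2)^2/\lambda^2,1\}\big]^{-1/2},
$$

with an absolute constant $C$. By Lemma 2, it suffices to bound this expectation below by $cI$.

Let $\phi$ be the standard normal density on $\mathbb R^d$. The pair $(u_1,z_1)$ has law

$$
\frac{\phi(z)e^{u^\top z}}{\int e^{v^\top z}\rho(dv)}\,\rho(du)\,dz .
$$

The average of $e^{v^\top z}$ over the sphere $\|v\|=r$ increases with $r$, while $h$ decreases. Chebyshev's association inequality therefore bounds the denominator by $e^{\|z\|^2/2}$. On the set $\{\|z\|\le1,\ u^\top z\ge0\}$, the law thus dominates $c\,\rho(du)\,dz$.

Fix $u\neq0$ and $t\in\mathbb R$. The difference $\Lambda(u,z)-t$ is affine in $x=u^\top z/\|u\|$, with slope $\|u\|$. Its absolute value is at least $\|u\|/4$ throughout at least one of the ranges $0\le x\le1/4$ and $3/4\le x\le1$. Each range occupies a fixed positive volume of the unit ball. Hence

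$$
E\min\{(\Lambda_1-t)^2/\lambda^2,1\}\ge cI
$$

uniformly in $t$. Conditioning on $\Lambda_2$ completes the proof. ∎

*Proof of Theorem 3.* The null groups have the same posterior under the two data vectors $z$ and $\theta^0+z$. On $\mathcal E$, the active groups contribute at most $s\lambda$ to the log density ratio. Therefore, on $\mathcal E$,

$$
e_\emptyset(\theta^0+z)\ge\mathbb P(U\le-s\lambda\mid z),\qquad e_\emptyset(z)=\mathbb P(U+W\le0\mid z).
$$

It suffices to show that $\mathbb P(-s\lambda<U\le-W)\to0$.

Fix $K>4$ and let $q_K=\mathbb P(\Lambda_1<-K\lambda)$. Since $U$ and $W$ are independent,

$$
\mathbb P(-s\lambda<U\le-W)\le\mathbb P(-s\lambda<U\le sK\lambda)+s\,q_K\,\mathbb P(U>-s\lambda).
$$

The first term tends to zero by Lemma 3. If $q_K\le4/K$, the second is at most $4s/K$. If $q_K>4/K$, then with high probability at least $3G/K$ summands of $U$ lie below $-K\lambda$, and all the others are at most $\lambda$. In that case $U\le-2G\lambda$, so the second term is $o(1)$. Letting $K\to\infty$ proves the first assertion.

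For the second assertion, recall that $\widehat{\mathcal A}_{\alpha'}\ne\emptyset$ implies $e_\emptyset\le\alpha'$, and that $e_\emptyset<\alpha$ implies $\widehat{\mathcal A}_\alpha\ne\emptyset$. ∎

## D Proof of Theorem 4

Write $N=[G]\setminus\mathcal A^0$, let $f_g$ be the posterior density of $\theta_g$, and keep the function $\Lambda$ from section C.

**Lemma 4.** *Assume (A2) and a product prior under which $\|\theta_N\|\to0$ in probability. Then the total variation distance between the posterior and the prior of $\theta_N$ is $o_p(1)$.*

*Proof.* The likelihood ratio is $\mathcal L=\exp(\theta_N^\top z_N-\|\theta_N\|^2/2)$. For fixed $\theta_N$, Pinsker's inequality gives $E|\mathcal L-1|\le\min(2,\|\theta_N\|)$. Hence the prior integral of $|\mathcal L-1|$ is $o_p(1)$, and normalizing proves the claim. ∎

**Null groups.** With prior probability at least $1-G\omega\to1$, all null groups come from the spike. Then $\theta_g=av_g$ with independent $v_g\sim k$, and $\|\theta_N\|^2=O_p(Ga^2)=o_p(1)$. By Lemma 4, we may compute as though $\theta_N$ had this law independently of the data. Under this law $\log\mathcal L=o_p(1)$.

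Put $\eta=C_d\omega a^d/(1-\omega)=o(1/G)$. Then

$$
0\le\log\frac{\pi(0)}{\pi(av_g)}=\log\frac{k(0)+\eta}{k(v_g)+\eta e^{-a\|v_g\|}}\le\log\frac{k(0)}{k(v_g)}+\frac\eta{k(0)}.
$$

The tail bound on $k$ makes $H_k$ finite. By dominated convergence, the middle expression converges in $L^1$ to $\log\{k(0)/k(v_g)\}$. If $H_k>0$ we apply the law of large numbers, and if $H_k=0$ the sum over $N$ is $O(G\eta)=o(1)$. In both cases,

$$
U:=\sum_{g\in N}\Lambda(\theta_g,Y_g)=-H_kG\{1+o_p(1)\}+o_p(1).\tag{D.1}
$$

When $s=0$, we have $U\le\theta^\top Y$. Symmetry of the prior and Lemma 4 then give

$$
e_\emptyset\ge1/2-o_p(1).\tag{D.2}
$$

This proves part (a) for $s=0$. From now on $s\ge1$.

**A bound for any group.** Put $r_0=aL^2=L/\sqrt G$. For $\|u\|\ge r_0$ and large $G$, the spike term in (5) is at most $G^{-2}$ times the slab term. On that set we therefore have $\pi(u)/\pi(0)\le G^{-1-d/2}$. It follows that

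$$
\sup_u\Lambda(u,v)\le\max\Big\{r_0\|v\|,\ \tfrac12\|v\|^2-\tfrac12(d+2)L\Big\}.\tag{D.3}
$$

With high probability $\max_{g\in N}\|Y_g\|^2\le5L/2$. The right side of (D.3) is then $o(1)$ uniformly over null groups.

**Strong groups.** Let $\mathcal B$ be the set of groups with $\|\theta_g^0\|^2\ge(1+\epsilon)T$. We have

$$
\max_{g\in\mathcal A^0}\|z_g\|=O_p(\sqrt{\log(s+1)})=o_p(\sqrt T).
$$

We may therefore assume that $\|Y_g\|^2\ge(1+\epsilon/2)T$ for all $g\in\mathcal B$. Put $m_g=(1-1/\|Y_g\|)Y_g$. Then

$$
\Lambda(m_g,Y_g)=\tfrac12\|Y_g\|^2-\|Y_g\|-\tfrac12(d+2)L+O(\log L).
$$

For large $G$, uniformly over $\mathcal B$, this gives

$$
\Lambda(m_g,Y_g)-r_0\|Y_g\|\ge H_kG+ds/2+\epsilon T/6.\tag{D.4}
$$

In particular, $f_g(u)/f_g(m_g)\le e^{-\epsilon T/6}$ for $\|u\|\le r_0$.

Outside that ball, $f_g(u)/f_g(m_g)=\{1+O(G^{-2})\}e^{-J_g(u)}$. With $v=u-m_g$, the exponent is

$$
J_g(u)=\tfrac12\|v\|^2+\|m_g+v\|-\|m_g\|-\frac{m_g^\top v}{\|m_g\|}.
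$$

Convexity of the norm and the inequality $\sqrt{1+x}\le1+x/2$ give

$$
\tfrac12\|v\|^2\le J_g(u)\le\tfrac12(1+\|m_g\|^{-1})\|v\|^2.\tag{D.5}
$$

These bounds have two consequences. First, $\sup f_g\le\{1+O(G^{-2})\}f_g(m_g)$. Second, $f_g$ is within total variation distance $O(G^{-2}+e^{-\epsilon T/6})=o(1/s)$ of the density proportional to $e^{-J_g}$, and both densities give mass $o(1/s)$ to the ball $\|u\|\le r_0$.

Under the density proportional to $e^{-J_g}$, (D.5) shows that $2J_g$ converges to $\chi_d^2$ in law and in its first two moments, uniformly over $\mathcal B$. Hence a posterior draw satisfies

$$
J:=\sum_{g\in\mathcal B}\log\frac{f_g(m_g)}{f_g(\theta_g)}=d|\mathcal B|/2+o_p(T).\tag{D.6}
$$

If $\mathcal B\ne\emptyset$, then $J/|\mathcal B|$ is also bounded away from zero in probability.

Let $\theta^*$ equal $m_g$ on $\mathcal B$ and zero elsewhere.

**Part (a).** Here $\mathcal B=\mathcal A^0$ and $\log\{f(\theta)/f(\theta^*)\}=U-J$. This is negative with high probability, so $\theta^*\in\mathcal S_\alpha$ with high probability. By (D.1) and (D.6),

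$$
\log\{c_\alpha/f(\theta^*)\}=-H_kG-ds/2+o_p(T).
$$

Now let $\theta'$ have at most $s$ nonzero groups and support different from $\mathcal A^0$. It vanishes on some active group, which costs at least the right side of (D.4). Each of its nonzero groups gains at most $o(1)$ in log density relative to $\theta^*$. Uniformly in $\theta'$, we obtain

$$
\log\{f(\theta')/f(\theta^*)\}\le-H_kG-ds/2-\epsilon T/6+o(s).
$$

With high probability no such point belongs to $\mathcal S_\alpha$, which proves (a).

The posterior descriptions above also give $\|\theta-\theta^0\|^2=O_p(s)=o_p(p)$. This verifies (A1), as claimed after Theorem 4.

**Part (b).** Let $g_0$ be the weak group. With high probability $\|Y_{g_0}\|^2\le(1-\epsilon/2)T$. By (D.3),

$$
\log\frac{f(\theta)}{f(\theta^*)}\le U-J+\max\big\{r_0\sqrt T,\ H_kG+ds/2-\epsilon T/4\big\}.
$$

With the second entry of the maximum, the right side is negative with high probability by (D.1) and (D.6). With the first entry, the same holds in two cases:

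- If $H_k>0$, then $r_0\sqrt T=O(L)$, while $-U$ has order $G$.
- If $H_k=0$ and $s\ge2$, then $r_0\sqrt T=o(s)$ and $U=o_p(1)$, while $J/s$ is bounded away from zero in probability.

In these cases the HDR contains $\theta^*$, which has $s-1$ nonzero groups, with high probability.

In the remaining case $H_k=0$ and $s=1$. Theorem 3 and (D.2) give $e_\emptyset\ge1/2-o_p(1)$, so the empty model is selected with high probability. ∎

## E Proof of Theorem 5

We use standard shrinkage-weight estimates of the kind developed by van der Pas et al. (2014), and derive the versions needed here.

Put $w_g=\tau^2\ell_g^2/(1+\tau^2\ell_g^2)$ and $\bar w_g=E(w_g\mid Y_g)$. The likelihood for $w_g$ is proportional to $(1-w_g)^{d/2}e^{w_g\|Y_g\|^2/2}$. Given $w_g$ and $Y_g$, the law of $\theta_g$ is $N(w_gY_g,w_gI_d)$. Thus $\mu_g=\bar w_gY_g$, and $V$ is block diagonal with $V_g\succeq\bar w_gI_d$. Write $D=\sum_gD_g$ accordingly.

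**Null groups.** Under the prior, $\mathbb P(\|\theta_g\|^2>\tau^2x)\le Cx^{-1/2}$. Truncating at a large multiple of $\tau^2G^2$ gives $\|\theta_N\|^2=O_p(\tau^2G^2)$. By Lemma 4, the same holds under the posterior.

The prior also satisfies $Ew_g\le C\tau$ and $\mathbb P(1\le\tau\ell_g\le2)\ge c\tau$, and $E(1-w_g)^{d/2}\to1$. Since $\bar w_g$ increases with $\|Y_g\|$, these facts give

$$
c\tau\le\bar w_g\le C\tau e^{\|Y_g\|^2/2}.
$$

The lower bound yields

$$
\sum_{g\in N}\theta_g^\top V_g^{-1}\theta_g=O_p(\tau G^2)=o_p(1).
$$

With high probability all null groups have $\|Y_g\|^2\le3L$. Moreover, $E[e^{\|z_g\|^2/2}1\{\|z_g\|^2\le3L\}]\le CL^{d/2}$. The upper bound on $\bar w_g$ therefore yields

$$
\sum_{g\in N}D_g(0)\le\sum_{g\in N}\bar w_g\|Y_g\|^2=O_p(\tau GL^{1+d/2})=o_p(1).\tag{E.1}
$$

Combining the last two displays gives $\sum_{g\in N}D_g(\theta_g)=o_p(1)$.

Suppose that $s=0$. We have $D(\theta)-D(0)\ge-2\theta^\top V^{-1}\mu$. By symmetry of the prior and Lemma 4, the event $D(\theta)\ge D(0)$ has posterior probability at least $1/2-o_p(1)$. Since $\alpha<1/2$, we get $D(0)\le q$ with high probability. This settles the case $s=0$, so assume $s\ge1$.

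**Active groups.** As in section D, with high probability every active group satisfies

$$
\|Y_g\|^2\ge(1+\epsilon/2)\max(4L,ds).
$$

The prior density of $\kappa_g=1-w_g$ is a constant multiple of

$$
\frac{\tau\,\kappa^{-1/2}(1-\kappa)^{-1/2}}{1-\kappa+\tau^2\kappa},\qquad 0<\kappa<1.
$$

For fixed $\delta\in(0,1/2)$, this lies between constant multiples of $\tau\kappa^{-1/2}$ on $(0,1-\delta]$. The likelihood is $\kappa^{d/2}e^{-\kappa\|Y_g\|^2/2}$, and its prior integral is at least $c\tau\|Y_g\|^{-d-1}$. Splitting the posterior integral at $1-\delta$ gives

$$
E(\kappa_g^4\mid Y_g)\le C\|Y_g\|^{-8}+C\tau^{-1}\|Y_g\|^{d+1}e^{-(1-\delta)\|Y_g\|^2/2}.
$$

Choose $\delta$ with $(1-\delta)(1+\epsilon/2)>1$. Since $\tau^{-1}=Le^{2L}$, the right side is $O(\|Y_g\|^{-8})$ uniformly over active groups.

A posterior draw can be written as $\theta_g-Y_g=-\kappa_gY_g+\sqrt{1-\kappa_g}\,\zeta_g$, where $\zeta_g$ is standard normal and independent of $\kappa_g$. Hence $\theta_g-Y_g-\zeta_g\to0$ in fourth mean, uniformly over active groups. It follows that $\mu_g=Y_g+o(1)$ and $V_g=I_d+o(1)$. Each $D_g(\theta_g)$ has mean $d$ and bounded variance, and converges in law to $\chi_d^2$.

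Adding the contribution of the null groups and applying Chebyshev's inequality gives

$$
\chi^2_{d,1-\alpha}-o_p(1)\le q\le ds+O_p(\sqrt s).
$$

By (E.1) and the lower bound, the ellipsoid contains $(\mu_{\mathcal A^0},0)$ with high probability. Any point that vanishes on an active group $g$ has

$$
D\ge D_g(0)=\{1+o(1)\}\|Y_g\|^2.
$$

With high probability this exceeds $q$ for all active $g$ simultaneously. Every sparsest point then has support exactly $\mathcal A^0$. ∎
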